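# Identifying nonlinear drift, diffusion, and causal structure from two snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan et al. showed that an asymmetric initial distribution identifies every linear additive noise SDE, provided that the marginals are observed continuously in time. We prove that a stronger asymmetry identifies nonlinear SDEs from only two snapshots, taken at any fixed time apart. The drift and the nondegenerate, state-dependent diffusion may be arbitrary smooth functions on an unknown bounded region. Outside that region they follow an unknown linear additive noise model, subject to a sharp condition that excludes aliasing. Our hypothesis on the initial law, which we call microlocal asymmetry, holds for almost every density of any given finite smoothness. A single such density identifies all of these SDEs, and hence their causal graphs and laws on paths. In dimension at least three, some roughness is necessary: if the initial law is smooth on any open set, then two snapshots identify no SDE in the class. For additive noise, ordinary count-valued initial laws suffice. Finally, without assuming linearity anywhere, we show that watching an arbitrarily small region for an arbitrarily short time identifies the SDE on the whole space.

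## 1 Introduction

This work shows that two population snapshots can determine the nonlinear drift and state-dependent diffusion of a stochastic differential equation (SDE). The problem arises whenever individuals cannot be followed over time, as in single-cell sequencing and the monitoring of contaminant plumes.

Our starting point is the discovery of Guan et al. [GJR+24] that identifiability can be guaranteed by inspecting the initial law alone. If $X_0$ has no generalized rotational symmetry, then distinct linear additive noise SDEs have distinct curves of marginals. However, experiments provide only a few time points, and regulatory networks and aquifers are nonlinear. We ask whether a property of $X_0$ can still guarantee identification in this setting.

Counting functions suggests that it cannot. A second snapshot supplies one function on $\mathbb R^d$, whereas the drift and diffusion comprise $d(d+3)/2$ functions. Two effects overturn this count. First, particles that leave a region earlier tend to travel farther, so the tail of one snapshot records the history of the outflow. Second, the fine-scale irregularities of $X_0$ label each part of that history by its place and direction of origin.

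### 1.1 Background and related work

**Identifiability from temporal marginals.** Ambiguities caused by rotation and stationarity are discussed in [HGJ16, WWT+18]. The linear theory is due to [GJR+24], whose journal version refines the symmetry condition to *weak* auto-rotational invariance. For gradient drift and scalar diffusivity, [GJL+26] prove identifiability from any nonstationary curve of marginals. They also show that three randomly timed marginals separate a countable set of candidates. With known diffusion, [NM26] give conditions for recovering a non-gradient drift from marginals and their time derivatives, and point out that snapshots alone permit aliasing.

The closest result is that of Yu and Li [YL26]. For each sufficiently smooth elliptic SDE, they find a comeager set of $C^2$ initial densities whose marginals on all of $[0,T]\times\mathbb R^d$ identify it. Their set depends on the SDE. We require infinitely differentiable coefficients, which they do not. In return, one comeager set works for all SDEs, and the observations are reduced to two snapshots or to a small window.

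**Inverse problems with one measurement.** Recovering one scalar coefficient from initial and final data is classical [Run87]. Feizmohammadi and Krupchyk [FK25] study the recovery of a potential and unknown initial data from one locally observed solution, and [IP26] studies single random measurements. Helin, Lassas and Oksanen [HLO10] recover the scattering relation of a metric by testing one wave, generated by a dense set of boundary point sources, against Gaussian beams. We borrow this way of using beams.

We also use the heat-to-wave transformation of [Kan77] and the beam construction of [Ral82]. The fact that a tail remembers its past is a form of exterior backward uniqueness [ESS03]; see [DE19] for results on a half-line. The version that we prove compares two different equations, neither of which is known at infinity.

### 1.2 Our contributions

1. We define microlocal asymmetry and prove that it guarantees identifiability.
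   - (a) Two snapshots identify every smooth nondegenerate SDE that is linear, without aliasing, outside some compact set (Theorem 1).
   - (b) Marginals on any open set, over any initial time interval, identify every smooth nondegenerate SDE with bounded derivatives (Theorem 2).
2. We show that suitable initial laws are plentiful.
   - (a) Almost every $C^k$ density is microlocally asymmetric, both in a probabilistic sense and in the sense of Baire (Theorem 3).
   - (b) For additive noise, independent Poisson counts with distinct means already give two-snapshot identifiability (Theorem 4).
3. We deduce that the causal graph is identified, and we give a consistent nonparametric estimator that uses two unpaired samples.

## 2 Mathematical setup

We consider the SDE
$$dX_t=b(X_t)\,dt+G(X_t)\,dW_t,\qquad X_0\sim p_0, \tag{1}$$
on $\mathbb R^d$. Its law depends on $G$ only through $H=GG^\top$, so we take $G=H^{1/2}$. We write $\theta=(b,H)$ for the parameters and $L=\frac12H:\nabla^2+b\cdot\nabla$ for the generator.

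Let $\mathcal S$ be the set of smooth $\theta$ such that $\lambda^{-1}I\preceq H\preceq\lambda I$ for some $\lambda$, and every derivative of $b$ and $H$ of positive order is bounded. For $\theta\in\mathcal S$ and $t>0$, the marginal $p_t$ has a positive density that is smooth in $(t,x)$. We make no moment assumption on $p_0$.

Given $T>0$, let $\mathcal S_T$ consist of those $\theta\in\mathcal S$ for which
$$b(x)=Ax+c,\qquad H(x)=H_\infty\qquad\text{outside a compact set }K, \tag{2}$$
where every eigenvalue $\mu$ of $A$ satisfies
$$|\operatorname{Im}\mu|<\pi/T. \tag{3}$$
We call $(A,c,H_\infty)$ the *far field*. Both $K$ and the far field are unknown. Inside $K$, the dynamics may have multiple wells, feedback loops, and arbitrarily fast rotation.

Tildes denote objects attached to a competing SDE $\tilde\theta$ with the same initial law. We write $\langle p,\varphi\rangle=\int\varphi\,dp$, and $S[\zeta]=\zeta^\top S\zeta$ for a matrix $S$ and $\zeta\in\mathbb C^d$. The notation $O(h^\infty)$ means $O(h^N)$ for every $N$ as $h\to0$.

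## 3 Examples of non-identifiability

The following pairs explain our hypotheses. Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$.

**Pair 1: Aliasing** (compare [NM26]). The SDEs
$$dX_t=\tfrac{\pi}{T}JX_t\,dt+dW_t,\qquad dY_t=-\tfrac{\pi}{T}JY_t\,dt+dW_t$$
both have the transition law $\mathcal N(-x,TI)$ at time $T$. No initial law separates them, so (3) cannot be weakened to a non-strict inequality.

**Pair 2: Local rotation** (compare [GJR+24]). Let $\kappa\in C_c^\infty(\mathbb R)$. If $p_0$ is radial, then
$$dX_t=dW_t,\qquad dY_t=\kappa(|Y_t|^2)JY_t\,dt+dW_t$$
have the same marginals at all times. Roughness without asymmetry is therefore insufficient.

**Pair 3: A smooth patch.** Let $d\ge3$, and suppose that $p_0$ has a smooth density, possibly zero, on some ball $B$. Then *every* $\theta\in\mathcal S_T$ shares $(p_0,p_T)$ with another member of $\mathcal S_T$.

To see this, put $\rho=p_0/p_T$ on $B$. There is a nonzero field $v\in C_c^\infty(B)$ with
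$$\nabla\cdot(p_Tv)=0,\qquad v\cdot\nabla\rho=0.$$
If $\rho$ is constant, let $p_Tv$ be any nonzero divergence-free field in $C_c^\infty(B)$. Otherwise, relabel coordinates so that $\partial_1\rho\not\equiv0$, and take $p_Tv=\nabla\rho\times\nabla\psi$ in the first three coordinates, with $\psi\in C_c^\infty(B)$ chosen to make this nonzero.

The flow $f_s$ of $v$ preserves $p_0$ and $p_T$. By Itô's formula, $Y_t=f_s(X_t)$ solves an SDE in $\mathcal S_T$ with the same two snapshots. If its diffusion equalled $H$, then $f_s$ would be an isometry of the metric $H^{-1}$ that fixes an open set pointwise, and hence the identity. This fails for small $s\neq0$.

## 4 System identification from two snapshots

These examples suggest that $p_0$ should be rough everywhere, and that its roughness in one place and direction should not repeat its roughness in another. We express this using localized oscillating test functions.

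**Definition 1.** A *wave packet* with *centre* $(x_0,\xi_0)\in\mathbb R^d\times(\mathbb R^d\setminus\{0\})$ and *amplitude* $a\in\mathbb C$ is a family of functions, indexed by $h\in(0,1]$, of the form
$$\varphi_h(x)=\exp\Big(\frac{i\,\xi_0\cdot(x-x_0)}h+\frac i2\Gamma[z]\Big)\Big(a+\sum_{j=1}^Nh^{j/2}Q_j(z)\Big),\qquad z=\frac{x-x_0}{\sqrt h}.$$
Here $\Gamma$ is a complex symmetric matrix with $\operatorname{Im}\Gamma\succ0$, and the $Q_j$ are polynomials. None of these parameters depends on $h$.

**Definition 2.** A finite measure $p$ is *microlocally asymmetric* if there is an $M$ with the following property. Let $\varphi^1,\dots,\varphi^m$ be wave packets, $m\ge1$, such that $\varphi^1$ has nonzero amplitude and its centre differs from the other centres. Then $\langle p,\varphi_h^1+\dots+\varphi_h^m\rangle$ is not $O(h^M)$ as $h\to0$.

The definition does not refer to any SDE. The case $m=1$ excludes smooth patches, and the case $m=2$ excludes auto-rotational invariance.

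### 4.1 SDE parameter identifiability

**Theorem 1.** *Let $p_0$ be microlocally asymmetric, let $T>0$, and let $\theta,\tilde\theta\in\mathcal S_T$. If $p_T=\tilde p_T$, or even if these laws agree only outside some compact set, then $\theta=\tilde\theta$.*

The proof has two parts. The first turns the snapshot at time $T$ into a continuous observation of a distant region. It needs only two properties of $p_0$.

- **(T1)** For each $\xi\ne0$, there are points $x$ with $|\xi\cdot x|$ arbitrarily large such that no wave packet with centre $(x,\xi)$ and amplitude $1$ satisfies $\langle p_0,\varphi_h\rangle=O(h^\infty)$.
- **(T2)** The identity is the only invertible affine map $f$ for which $f_\#p_0-p_0$ has compact support.

**Proposition 1.** *Let $p_0$ satisfy (T1) and (T2). Suppose that $\theta,\tilde\theta\in\mathcal S_T$ and that $p_T-\tilde p_T$ has compact support. Then the far fields coincide, and there is a ball outside which $p_t=\tilde p_t$ for all $t\in[0,T]$.*

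*Proof.* Under the far field dynamics, a particle at $x$ at time $t$ has law $\mathcal N(\Psi_t(x),\Sigma_t)$ at time $T$, where
$$\Psi_t(x)=e^{A(T-t)}x+\int_0^{T-t}e^{As}c\,ds,\qquad \Sigma_t=\int_0^{T-t}e^{As}H_\infty e^{A^\top s}\,ds. \tag{4}$$
Set $q_t=(\Psi_t)_\#p_t$ and $P_t(\zeta)=\int e^{\zeta\cdot y}q_t(dy)$ for $\zeta\in i\mathbb R^d$. Lemma 1 in the Appendix provides an $R$ such that, for all $t,u\in[0,T]$ and unit vectors $\omega$:

- (a) if $\Sigma_t[\omega]=\tilde\Sigma_u[\omega]$, then the image of $q_t-\tilde q_u$ under $y\mapsto\omega\cdot y$ is supported in $[-R,R]$;
- (b) if $\Sigma_t=\tilde\Sigma_u$, then $q_t-\tilde q_u$ is supported in $\{|y|\le R\}$.

We first show that $\Sigma_0=\tilde\Sigma_0$. If not, then after possibly exchanging the SDEs, $\Sigma_0[\omega]>\tilde\Sigma_0[\omega]$ on a compact neighbourhood $\mathcal O$ of some $\omega_0$ in the unit sphere. Since $\Sigma_t[\omega]$ decreases continuously to zero, there are times $t(\omega)\ge t_*>0$ with $\Sigma_{t(\omega)}[\omega]=\tilde\Sigma_0[\omega]$ for $\omega\in\mathcal O$. By (a),
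$$\tilde P_0(ir\omega)=P_{t(\omega)}(ir\omega)+\int_{[-R,R]}e^{irs}\,\nu_\omega(ds), \tag{5}$$
where $\nu_\omega$ has total variation at most $2$. By Lemma 2, the first term on the right decays faster than every power of $r$, uniformly in $\omega\in\mathcal O$.

Take any $y_0$ with $|\omega_0\cdot y_0|>R$, and let
$$\gamma_h(y)=\exp\big(i\omega_0\cdot(y-y_0)/h-|y-y_0|^2/2h\big).$$
Fourier inversion gives
$$\langle\tilde q_0,\gamma_h\rangle=(2\pi h)^{-d/2}\int\tilde P_0(i\xi/h)\,e^{-i\xi\cdot y_0/h-|\xi-\omega_0|^2/2h}\,d\xi.$$
At a cost of $O(h^\infty)$, insert a smooth cutoff $\kappa(\xi)$ equal to $1$ near $\omega_0$. Choose it so that every $\xi=r\omega$ in its support has $r\ge\frac12$, $\omega\in\mathcal O$, and $|\omega\cdot y_0|\ge R+\delta$ for a fixed $\delta>0$. The first term of (5) contributes $O(h^\infty)$. In polar coordinates, the second term produces the integrals
$$\int e^{ir(s-\omega\cdot y_0)/h}\,\kappa(r\omega)\,e^{-|r\omega-\omega_0|^2/2h}\,r^{d-1}dr,\qquad |s|\le R.$$
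Each integration by parts in $r$ gains a factor $\sqrt h$, uniformly in $s$ and $\omega$. Therefore
$$\langle p_0,\gamma_h\circ\tilde\Psi_0\rangle=\langle\tilde q_0,\gamma_h\rangle=O(h^\infty).$$
But $\gamma_h\circ\tilde\Psi_0$ is a wave packet of amplitude $1$ with centre $(\tilde\Psi_0^{-1}(y_0),e^{\tilde A^\top T}\omega_0)$. Since $y_0$ was arbitrary outside a slab, this contradicts (T1).

Thus $\Sigma_0=\tilde\Sigma_0$. By (b), $q_0-\tilde q_0$ has compact support, and (T2) gives $\Psi_0=\tilde\Psi_0$. In particular $e^{AT}=e^{\tilde AT}$. By (3), both $AT$ and $\tilde AT$ are the principal logarithm of this matrix, so $A=\tilde A$.

The linear maps $c\mapsto\Psi_0(0)$ and $H_\infty\mapsto\Sigma_0$ have eigenvalues $\int_0^Te^{\mu s}ds$, where $\mu$ is an eigenvalue of $A$ or a sum of two eigenvalues. These are nonzero because $|\operatorname{Im}\mu|<2\pi/T$. Hence the far fields coincide. Finally, (b) with $u=t$ shows that $p_t-\tilde p_t$ is supported in $\{x:|\Psi_t(x)|\le R\}$. These sets lie in a common ball. $\square$

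The second part shows that a continuous observation of any region determines the SDE everywhere. It does not use (2).

**Theorem 2.** *Let $p_0$ be microlocally asymmetric and let $\theta,\tilde\theta\in\mathcal S$. Suppose that, for some nonempty open set $U$ and some $\varepsilon>0$, we have $p_t=\tilde p_t$ on $U$ for all $t\in(0,\varepsilon)$. Then $\theta=\tilde\theta$.*

*Proof.* Let $\Phi_\tau$ be the Hamiltonian flow of $E(x,\xi)=H(x)[\xi]^{1/2}$. Its trajectories project to the unit speed geodesics of the complete metric $H^{-1}$. Fix $y\in U$ and $\eta\ne0$, and write $(x_\tau,\xi_\tau)=\Phi_\tau(y,\eta)$. Choose $\chi\in C_c^\infty(U)$ equal to $1$ near $y$, and let $w_h$ solve
$$\partial_\tau^2w_h=2Lw_h,\qquad w_h(0,x)=\chi(x)e^{i\eta\cdot(x-y)/h-|x-y|^2/2h},\qquad\partial_\tau w_h(0,x)=0. \tag{6}$$
By Lemma 3, $\langle p_0,w_h(\tau)-\tilde w_h(\tau)\rangle=0$ for every $\tau\in\mathbb R$.

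Let $M$ be the exponent in Definition 2. By Lemma 4, $w_h(\tau)=\frac12(\varphi_h^\tau+\varphi_h^{-\tau})+O(h^M)$ uniformly in $x$. Here $\varphi^\tau$ is a wave packet with centre $\Phi_\tau(y,\eta)$ and amplitude
$$\alpha(\tau)\exp\Big(-\frac1{E(y,\eta)}\int_0^\tau b(x_s)\cdot\xi_s\,ds\Big),\qquad\alpha(\tau)\ne0. \tag{7}$$
Both $\alpha(\tau)$ and the packet's matrix $\Gamma$ depend on $\theta$ only through $H$. Consequently,
$$\langle p_0,\varphi_h^\tau+\varphi_h^{-\tau}-\tilde\varphi_h^\tau-\tilde\varphi_h^{-\tau}\rangle=O(h^M). \tag{8}$$

For $x\in\mathbb R^d$, let $\Xi_x$ be the set of $\xi\neq0$ such that $(x,\xi)=\Phi_{\tau_0}(y,\eta)$ for some $y\in U$, $\eta\ne0$ and $\tau_0\in\mathbb R$. This set is open by continuity of the flow, and nonempty by the Hopf–Rinow theorem. Fix $\xi\in\Xi_x$ and a corresponding $(y,\eta,\tau_0)$. The flow has no stationary point, so the periods of an orbit form a discrete set. Hence
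$$\Phi_\tau(y,\eta)\ne\Phi_{-\tau}(y,\eta)\qquad\text{for all }\tau\ne\tau_0\text{ near }\tau_0. \tag{9}$$

We first identify the diffusion. For $\tau$ as in (9), asymmetry and (8) force $\Phi_\tau(y,\eta)=\tilde\Phi_{\pm\tau}(y,\eta)$ for one of the two signs. The same sign occurs along a sequence $\tau\to\tau_0$. The two curves therefore have the same value and derivative at $\tau_0$, which gives
$$\frac{H(x)\xi}{E(x,\xi)}=\pm\frac{\tilde H(x)\xi}{\tilde E(x,\xi)}.$$
Taking the inner product with $\xi$ and squaring yields $H(x)[\xi]=\tilde H(x)[\xi]$. Since $\Xi_x$ is open and nonempty, $H(x)=\tilde H(x)$. This holds at every $x$.

We now identify the drift. Since $H=\tilde H$, the packets $\varphi^\tau$ and $\tilde\varphi^\tau$ have the same centre and the same $\Gamma$. Their difference is thus a single wave packet, and likewise at $-\tau$. By (8), (9) and asymmetry, $\varphi^\tau-\tilde\varphi^\tau$ has amplitude zero. Formula (7) gives
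$$\int_0^\tau(b-\tilde b)(x_s)\cdot\xi_s\,ds=0$$
for $\tau$ near $\tau_0$. Differentiating at $\tau_0$, we find $(b-\tilde b)(x)\cdot\xi=0$. This holds for all $\xi\in\Xi_x$, so $b(x)=\tilde b(x)$. $\square$

*Proof of Theorem 1.* Property (T1) follows from Definition 2 with $m=1$. To check (T2), suppose that $f\neq\mathrm{id}$ is invertible and affine, and that $f_\#p_0-p_0$ has compact support. Choose $x$ such that $f(x)\ne x$ and $f(x)$ lies outside this support. Let $\varphi$ be a packet of amplitude $1$ located at $f(x)$. Then $\varphi\circ f$ is a packet located at $x$, and
$$\langle p_0,\varphi_h\circ f-\varphi_h\rangle=\langle f_\#p_0-p_0,\varphi_h\rangle=O(h^\infty),$$
which contradicts asymmetry. We may therefore apply Proposition 1, and then Theorem 2 with $U$ the exterior of a large ball. $\square$

The nonlinearity need not be confined to a bounded region if the dynamics are known on one half-space.

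**Corollary 1.** *Let $p_0$ be a bounded, microlocally asymmetric density. Suppose that $\theta,\tilde\theta\in\mathcal S$ coincide on a half-space, on which their drift is bounded and their diffusion is constant. If $p_T=\tilde p_T$ on that half-space, then $\theta=\tilde\theta$.*

*Proof.* We use the following case of the backward uniqueness theorem of [ESS03]. If a smooth bounded function on a half-space times $[0,T']$ satisfies $|\partial_tu+\Delta u|\le C(|u|+|\nabla u|)$ and $u(0,\cdot)=0$, then $u\equiv0$.

The zeroth-order coefficients of both Fokker–Planck equations are bounded, so $p_t$ and $\tilde p_t$ are bounded uniformly for $t\le T$. After a linear change of variables, the theorem applies to $u=p_{T-t}-\tilde p_{T-t}$ for each $T'<T$. Theorem 2 then finishes the proof. $\square$

### 4.2 Almost every initial density is asymmetric

Fix an integer $k\ge0$ and put $s=d+k+1$. For $\ell\in\mathbb Z^d$, let $Z_\ell$ be independent copies of the random $C^k$ function
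$$Z(x)=\sum_{n\in\mathbb Z^d}(1+|n|)^{-s}\big(U_n\cos(n\cdot x)+V_n\sin(n\cdot x)\big),$$
where the $U_n,V_n$ are independent and uniform on $[-1,1]$. Let $\chi_\ell\ge0$ be smooth, supported in $\ell+(-2,2)^d$, and positive on $\ell+[-1,1]^d$. In the spirit of prevalence [HSY92], we perturb an arbitrary density by these functions.

**Theorem 3.**

- (a) *Let $q$ be any positive $C^k$ probability density. Scale the $\chi_\ell$ so that $\sum_\ell\chi_\ell|Z_\ell|\le q/2$ surely. Then the probability density proportional to $q+\sum_\ell\chi_\ell Z_\ell$ is almost surely microlocally asymmetric.*
- (b) *Microlocally asymmetric densities are comeager among probability densities with bounded, uniformly continuous derivatives up to order $k$, under the norm $\|\cdot\|_{C^k}+\|\cdot\|_{L^1}$.*

*Proof.* We take $M=s+3d/4+1$. The idea is that a violation of Definition 2 has finitely many parameters, but must hold at infinitely many independent scales.

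Fix $\ell\in\mathbb Z^d$, positive integers $m,N,B$, and a rational $\delta\in(0,1)$. Consider $m$ packets, each having $N$ polynomials of degree at most $N$. Let $\Theta\subset\mathbb R^D$ be the compact set of their parameters $\vartheta$ for which:

- every parameter has norm at most $1/\delta$, and $|\xi_j|\ge\delta$ and $\operatorname{Im}\Gamma_j\succeq\delta I$ for all $j$;
- $x_1\in\ell+[-1,1]^d$ and $|a_1|\ge\delta$;
- $(x_1,\xi_1)$ has distance at least $\delta$ from each other centre.

Write $\varphi_{\vartheta,h}$ for the sum of the packets, and define
$$\mathcal N=\{p\in L^1:\text{ for some }\vartheta\in\Theta,\ |\langle p,\varphi_{\vartheta,h}\rangle|\le Bh^M\text{ for all }h\in(0,1]\}.$$
Every density that is not asymmetric lies in one of these countably many sets. Differentiation in the parameters gives
$$\|\varphi_{\vartheta,h}-\varphi_{\vartheta',h}\|_\infty\le Ch^{-1}|\vartheta-\vartheta'|. \tag{10}$$
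By compactness of $\Theta$, the set $\mathcal N$ is closed in $L^1$. Since normalization does not affect asymmetry, part (a) follows if $p=q+\sum\chi_{\ell'}Z_{\ell'}$ almost surely avoids $\mathcal N$. The estimates below hold for small $h$, uniformly over $\Theta$.

We first locate a large Fourier coefficient. Rescaling gives $\int\chi_\ell|\varphi_h^1|^2\ge ch^{d/2}$. For $j\neq1$ we have $\int\chi_\ell\varphi_h^j\overline{\varphi_h^1}=O(h^\infty)$. This follows from Gaussian decay if $|x_j-x_1|\ge\delta/2$, and otherwise from integration by parts, since then $|\xi_j-\xi_1|\ge\delta/2$. As $\|\varphi_h^1\|_2\le Ch^{d/4}$, the Cauchy–Schwarz inequality yields
$$\|\chi_\ell\varphi_{\vartheta,h}\|_2\ge ch^{d/4}.$$
Let $c_n=\int\chi_\ell\varphi_{\vartheta,h}e^{in\cdot x}dx$. For every $r$, integration by parts gives
$$|c_n|\le C_r\sum_j\big(1+\sqrt h\,|n+\xi_j/h|\big)^{-r}.$$
Hence $\sum_{n\notin S_h}|c_n|=O(h^\infty)$, where
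$$S_h=\{n\in\mathbb Z^d:\delta/(2h)\le|n|\le2/(\delta h)\}.$$
This shell has $O(h^{-d})$ points. Parseval's identity on a cube of side $2\pi$ therefore gives an $n\in S_h$ with $|c_n|\ge ch^{3d/4}$.

Now condition on all $Z_{\ell'}$ with $\ell'\neq\ell$. Up to a surely bounded error of size $O(h^\infty)$, the pairing $\langle p,\varphi_{\vartheta,h}\rangle$ equals an affine function $Y_{\vartheta,h}$ of the variables $(U_n,V_n)_{n\in S_h}$ of $Z_\ell$. For the $n$ just found, the coefficient of $U_n$ or of $V_n$ has modulus at least $ch^{s+3d/4}=ch^{M-1}$. Thus, for each fixed $B'$,
$$\mathbb P\big(|Y_{\vartheta,h}|\le B'h^M\big)\le Ch.$$

Choose an integer $r>D(M+1)$ and put $h_i=(\delta^2/8)^ih$ for $1\le i\le r$. The shells $S_{h_i}$ are disjoint, so the $Y_{\vartheta,h_i}$ are independent. Take an $h^{M+1}$-net of $\Theta$ with $O(h^{-D(M+1)})$ points. If $p\in\mathcal N$, then by (10) some point of the net satisfies $|Y_{\vartheta,h_i}|\le B'h_i^M$ for all $i$, with $B'$ independent of $h$. A union bound gives
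$$\mathbb P(p\in\mathcal N)\le Ch^{r-D(M+1)}.$$
Letting $h\to0$ proves (a).

For (b), positive densities are dense in the stated space, and the perturbation in (a) can be made arbitrarily small in its norm. Each closed set $\mathcal N$ therefore has empty interior there. $\square$

### 4.3 Count-valued initial laws

Pair 3 shows that a lattice distribution cannot identify a state-dependent diffusion. For additive noise, however, it is enough. Write $\mathbb N=\{0,1,2,\dots\}$.

**Theorem 4.** *Let $d\ge2$, and let $p_0$ have support exactly $\mathbb N^d$. Assume that no nontrivial permutation of the coordinates preserves all but finitely many of its weights. If $\theta,\tilde\theta\in\mathcal S_T$ have constant diffusions and $p_T=\tilde p_T$ outside a compact set, then $\theta=\tilde\theta$.*

Independent Poisson coordinates with distinct means satisfy the assumption, as one sees from the weights on the coordinate axes.

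*Proof.* If a packet of amplitude $1$ is located at an atom $n$, then $\langle p_0,\varphi_h\rangle\to p_0(\{n\})>0$. This gives (T1).

An affine map as in (T2) preserves $\mathbb N^d$ up to finitely many points. Its linear part then preserves both the cone $\mathbb R_+^d$ and the lattice $\mathbb Z^d$, so it is a permutation matrix. Its translation part vanishes, because each coordinate has minimum zero on every cofinite subset of $\mathbb N^d$. Our assumption now gives (T2).

By Proposition 1, $H=\tilde H$, and there is a ball on whose exterior $U$ we have $v:=b-\tilde b=0$ and $p_t=\tilde p_t$ for $t\le T$. Change coordinates linearly so that $H=I$. Let $\Lambda$ and $\mathcal C$ be the images of $\mathbb N^d$ and of the open positive orthant.

Take $n\in\Lambda$ and a unit vector $\eta$. Choose $\tau$ so large that $n-s\eta\in U$ for all $s\ge\tau$, and such that $n-2\tau\eta\notin\Lambda$. Use (6) with $y=n-\tau\eta$. Rays are straight lines, so $x_\tau=n$, while $x_{-\tau}$ is not an atom. Lemma 4 gives
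$$\langle p_0,w_h(\tau)\rangle=\tfrac12p_0(\{n\})\,\varphi_h^\tau(n)+O(h^2). \tag{11}$$
By Lemma 3, the left side is the same for both SDEs. Comparing the amplitudes (7) gives $\int_{-\infty}^0v(n+s\eta)\cdot\eta\,ds=0$.

Next let $x\in\mathbb R^d$ and let $\eta\in\mathcal C$ be a unit vector. Choose atoms $n_j$ at bounded distance from $x+j\eta$, and apply the last identity in the directions $(n_j-x)/|n_j-x|$. These tend to $\eta$, so
$$\int_{\mathbb R}v(x+s\eta)\cdot\eta\,ds=0.$$
Taking Fourier transforms gives $\eta\cdot\hat v(\zeta)=0$ whenever $\eta\in\mathcal C\cap\zeta^\perp$. For $\zeta$ in a nonempty open set, such $\eta$ span $\zeta^\perp$. On that set $\zeta_i\hat v_j=\zeta_j\hat v_i$, and by analyticity this holds everywhere. Thus $v=\nabla g$, where we may take $g=0$ on the connected set $U$.

We remove this gradient by the gauge transformation familiar from magnetic inverse problems [Sun93]. With $V=e^{-g}\tilde Le^g\in C_c^\infty$, we have $e^{-g}\tilde L(e^gf)=(L+V)f$. Hence $\tilde w_h=e^gw_h^V$, where $w_h^V$ solves (6) with $L+V$ in place of $L$. By (11) and the last statement of Lemma 4,
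$$1=e^{g(n)}\Big(1+ih\int_{-\infty}^0V(n+s\eta)\,ds\Big)+O(h^2)$$
for all $n\in\Lambda$ and all unit $\eta$. The integral must vanish. Repeating the limiting argument shows that $\hat V$ vanishes on an open set, so $V=0$. Therefore $\tilde Le^g=0$, with $e^g=1$ on $U$. The maximum principle gives $g=0$, and so $b=\tilde b$. $\square$

### 4.4 Causal graph identification

Following the additive noise description in [GJR+24], we draw a directed edge $i\to j$ when $\partial_ib_j\not\equiv0$. For $i\neq j$, we draw a bidirected edge $i\leftrightarrow j$, indicating correlated noise, when $H_{ij}\not\equiv0$.

**Corollary 2.** *In the setting of Theorem 1 or Theorem 4, the two snapshots determine all directed and bidirected edges, including cycles. They also determine the law on paths from every initial distribution.*

*Proof.* Each of these objects is determined by $(b,H)$. $\square$

## 5 Our parameter estimation method

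Let $\mathcal K\subset\mathcal S_T$ be compact under locally uniform convergence, with a common Lipschitz constant for $b$ and $H^{1/2}$. For example, one may fix $K$, the ellipticity constant, a compact set of far fields, and a bound on each derivative. Such classes are infinite-dimensional.

Let $\hat p_0$ and $\hat p_T$ be the empirical laws of $n$ independent samples from each snapshot. Write $\mathsf P_\theta$ for the transition kernel at time $T$, and $d_{BL}$ for the bounded Lipschitz distance. Define
$$\hat\theta_n\in\operatorname*{arg\,min}_{\theta'\in\mathcal K}d_{BL}(\hat p_0\mathsf P_{\theta'},\hat p_T).$$

**Proposition 2.** *If $p_0$ is microlocally asymmetric and $\theta\in\mathcal K$, then almost surely $\hat\theta_n\to\theta$ locally uniformly. The same holds for $p_0$ as in Theorem 4 if all diffusions in $\mathcal K$ are constant.*

*Proof.* By stability of Lipschitz SDEs, $\theta'\mapsto\mu\mathsf P_{\theta'}$ is weakly continuous for each law $\mu$. In particular, a minimizer exists. Synchronous coupling and Grönwall's inequality give $d_{BL}(\mu\mathsf P_{\theta'},\nu\mathsf P_{\theta'})\le C\,d_{BL}(\mu,\nu)$, uniformly on $\mathcal K$. Comparing the objective at $\hat\theta_n$ and at $\theta$, we obtain
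$$d_{BL}(p_0\mathsf P_{\hat\theta_n},p_T)\le2C\,d_{BL}(\hat p_0,p_0)+2\,d_{BL}(\hat p_T,p_T)\to0$$
almost surely. Every limit point of $\hat\theta_n$ thus reproduces $p_T$, and equals $\theta$ by Theorem 1 or Theorem 4. $\square$

## 6 Conclusions

The principle that a good initial law guarantees identification extends to nonlinear dynamics and to the smallest possible number of snapshots. Almost every initial density of finite smoothness identifies every SDE in $\mathcal S_T$ from one later marginal, for every $T>0$ and in every dimension. This requires no gradient structure, sparsity, acyclicity, or prior knowledge of the noise.

Several limitations remain. First, the proofs use remote tails and arbitrarily fine scales. Proposition 2 provides no rate, and we expect the two-snapshot problem to be severely ill-conditioned. Second, we do not know which decay conditions could replace the exact linearity in (2). Third, our coefficients are smooth and our noise is nondegenerate, whereas the linear theory of [GJR+24] permits degenerate noise. Finally, a gap remains between the necessary condition of Pair 3 and the sufficient condition of Definition 2.

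## A Appendix

### A.1 The tail of a snapshot

Let $\theta\in\mathcal S_T$, and let $L_\infty$ be the generator of its far field. We use the notation introduced with (4). For $\zeta\in i\mathbb R^d$, the function $\exp(\zeta\cdot\Psi_t(x)+\Sigma_t[\zeta]/2)$ is annihilated by $\partial_t+L_\infty$. It is bounded with bounded spatial derivatives, so Itô's formula gives, for $0\le r\le t\le T$,
$$e^{\Sigma_t[\zeta]/2}P_t(\zeta)-e^{\Sigma_r[\zeta]/2}P_r(\zeta)=\int_r^te^{\Sigma_s[\zeta]/2}F_s(\zeta)\,ds, \tag{12}$$
where $F_s(\zeta)=\langle p_s,(L-L_\infty)e^{\zeta\cdot\Psi_s}\rangle$.

The coefficients of $L-L_\infty$ are supported in $K$. Hence $F_s$ is entire on $\mathbb C^d$. If all the sets $\Psi_s(K)$ lie in the ball of radius $R$, then
$$|F_s(\zeta)|\le C(1+|\zeta|)^2e^{R|\operatorname{Re}\zeta|}. \tag{13}$$

**Lemma 1.** *If $\theta,\tilde\theta\in\mathcal S_T$ and $p_T-\tilde p_T$ has compact support, then statements (a) and (b) in the proof of Proposition 1 hold for some $R$.*

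*Proof.* Choose $R$ so that (13) holds for $F_s$, for $\tilde F_s$, and for the entire function $F_*(\zeta)=\int e^{\zeta\cdot y}\,(p_T-\tilde p_T)(dy)$. Fix $\eta\in\mathbb R^d$ and a unit vector $\omega$. Suppose that $\Sigma_t[\zeta]=\tilde\Sigma_u[\zeta]$ on the complex line $\zeta=i\eta+z\omega$. This holds for $\eta=0$ in case (a), and for all $\eta,\omega$ in case (b).

For imaginary $z$, put $D(z)=P_t(\zeta)-\tilde P_u(\zeta)$, so that $|D(z)|\le2$. Applying (12) on $[t,T]$ and on $[u,T]$ gives
$$D(z)=e^{-\Sigma_t[\zeta]/2}F_*(\zeta)-\int_t^Te^{-(\Sigma_t-\Sigma_s)[\zeta]/2}F_s(\zeta)\,ds+\int_u^Te^{-(\tilde\Sigma_u-\tilde\Sigma_s)[\zeta]/2}\tilde F_s(\zeta)\,ds.$$
The right side extends $D$ to an entire function with $|D(z)|\le Ce^{C|z|^2}$.

Every exponent above has the form $-S[\zeta]/2$ with $S\succeq0$. If $|\operatorname{Im}z|\le|\operatorname{Re}z|/2$, then
$$\operatorname{Re}S[\zeta]=(\operatorname{Re}z)^2S[\omega]-S[\eta+(\operatorname{Im}z)\omega]\ge-2S[\eta].$$
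On this double sector we therefore have
$$|D(z)|\le C_\eta(1+|z|)^2e^{R|\operatorname{Re}z|}. \tag{14}$$
The bound also holds on the imaginary axis. The four remaining sectors have openings smaller than $\pi/2$, and $D$ has order at most two. Apply the Phragmén–Lindelöf principle to $D(z)e^{\mp Rz}(1\pm z)^{-2}$ in the sectors where $\pm\operatorname{Re}z\ge0$. This extends (14) to all of $\mathbb C$.

By the Paley–Wiener–Schwartz theorem, the image of the measure $e^{i\eta\cdot y}(q_t-\tilde q_u)$ under $y\mapsto\omega\cdot y$ is supported in $[-R,R]$. With $\eta=0$, this is (a).

In case (b), take $\kappa\in C_c^\infty(\mathbb R\setminus[-R,R])$. We have shown that the Fourier transform of $\kappa(\omega\cdot y)(q_t-\tilde q_u)$ vanishes at every $\eta$. Thus $q_t-\tilde q_u$ is supported in $\{|\omega\cdot y|\le R\}$. Intersecting over $\omega$ proves (b). $\square$

**Lemma 2.** *For $t_*\in(0,T]$ and every $N$, we have $|P_t(i\xi)|\le C_N(1+|\xi|)^{-N}$, uniformly in $t\in[t_*,T]$.*

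*Proof.* With $r=t_*/2$, identity (12) reads
$$P_t(i\xi)=e^{-(\Sigma_r-\Sigma_t)[\xi]/2}P_r(i\xi)+\int_r^te^{-(\Sigma_s-\Sigma_t)[\xi]/2}F_s(i\xi)\,ds.$$
The first term has Gaussian decay, since $\Sigma_r-\Sigma_t\succeq cI$. In the second term the exponential is at most one, and
$$F_s(i\xi)=\int e^{i\xi\cdot\Psi_s(x)}(L-L_\infty)^*p_s(x)\,dx.$$
The functions $(L-L_\infty)^*p_s$ are supported in $K$, and each of their derivatives is bounded uniformly for $s\in[r,T]$. Integration by parts finishes the proof. $\square$

### A.2 From marginals to waves

For $\theta\in\mathcal S$ and $\varphi\in C_c^\infty$, let $w$ solve
$$\partial_\tau^2w=2Lw,\qquad w(0)=\varphi,\qquad\partial_\tau w(0)=0.$$
This equation is strictly hyperbolic. Its solution is smooth, even in $\tau$, and supported in $|x|\le C(1+|\tau|)$.

**Lemma 3.** *Let $\theta,\tilde\theta\in\mathcal S$. If $\langle p_t-\tilde p_t,\varphi\rangle=0$ for all small $t>0$, then $\langle p_0,w(\tau)-\tilde w(\tau)\rangle=0$ for all $\tau\in\mathbb R$.*

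*Proof.* We may assume that $\varphi$ is real. Consider the energies
$$\mathcal E_k(\tau)=\sum_{|\beta|\le k}\int\Big(|\partial_\tau\partial_x^\beta w|^2+H[\nabla\partial_x^\beta w]+|\partial_x^\beta w|^2\Big)dx.$$
On the support of $w$ we have $|b|\le C(1+|\tau|)$, and all derivatives of the coefficients are bounded. Differentiating and integrating by parts gives $|\mathcal E_k'|\le C_k(1+|\tau|)\mathcal E_k$. By Grönwall's inequality and Sobolev embedding, $w$ and its derivatives up to order two are bounded by $Ce^{C\tau^2}$.

For small $t$ we can therefore define, following [Kan77],
$$u(t,x)=(2\pi t)^{-1/2}\int_{\mathbb R}e^{-\tau^2/2t}w(\tau,x)\,d\tau.$$
This function is bounded and tends uniformly to $\varphi$ as $t\to0$. Two integrations by parts give $\partial_tu=Lu$. Hence $u(t-s,X_s)$ is a martingale in $s$, and $\langle p_t,\varphi\rangle=\langle p_0,u(t)\rangle$.

The function $m(\tau)=\langle p_0,w(\tau)-\tilde w(\tau)\rangle$ is even, continuous, and $O(e^{C\tau^2})$. By hypothesis, $\int_0^\infty e^{-\tau^2/2t}m(\tau)\,d\tau=0$ for all small $t$. Uniqueness of the Laplace transform in the variable $\tau^2$ gives $m=0$. $\square$

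### A.3 Gaussian beams

**Lemma 4.** *Let $w_h$ solve (6), and fix $\tau\in\mathbb R$ and $N\ge2$. There are wave packets $\varphi^{\pm\tau}$ such that*
$$\big\|w_h(\tau)-\tfrac12(\varphi_h^\tau+\varphi_h^{-\tau})\big\|_\infty=O(h^N).$$
*The packet $\varphi^\tau$ has centre $\Phi_\tau(y,\eta)$ and amplitude (7), and its $\Gamma$ and $\alpha(\tau)$ do not depend on $b$. The same holds with $L+V$ in place of $L$, for $V\in C_c^\infty$. This replacement multiplies $\varphi_h^\tau(x_\tau)$ by*
$$1+\frac{ih}{E(y,\eta)}\int_0^\tau V(x_s)\,ds+O(h^2).$$

*Proof.* Let $\mathcal P=\partial_\tau^2-2L-2V$. For functions $\psi$ and $a$,
$$\mathcal P(e^{i\psi/h}a)=e^{i\psi/h}\Big(-h^{-2}\big(\psi_\tau^2-H[\nabla\psi]\big)a+ih^{-1}\mathcal Ta+\mathcal Pa\Big),$$
where
$$\mathcal Ta=2\psi_\tau a_\tau-2H\nabla\psi\cdot\nabla a+(\psi_{\tau\tau}-2L\psi)a.$$

We use the standard beam construction ([Ral82]; see also [KKL01, Section 2.4]). On any bounded $\tau$-interval and for any $n\ge2$, it gives functions $\psi,a_0,\dots,a_n$, polynomial in $x-x_\tau$ and smooth in $\tau$, with these properties:

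- Initially, $\psi=\eta\cdot(x-y)+\frac i2|x-y|^2$, $a_0=1$, and $a_j=0$ for $j\ge1$.
- We have $\psi=\xi_\tau\cdot(x-x_\tau)+\frac12\Gamma_\tau[x-x_\tau]+O(|x-x_\tau|^3)$, with $\operatorname{Im}\Gamma_\tau\succ0$.
- The expressions $\psi_\tau^2-H[\nabla\psi]$, $\mathcal Ta_0$, and $\mathcal Ta_j-i\mathcal Pa_{j-1}$ vanish to order $n$ on the ray $x=x_\tau$.

The Taylor coefficients are obtained successively from ODEs along the ray. In particular, $\psi$ depends only on $H$, and $a_0$ does not depend on $V$.

Set $\mathcal W=\kappa(x-x_\tau)e^{i\psi/h}\sum_jh^ja_j$, where $\kappa$ is a cutoff equal to $1$ near zero. Take its support so small that the terms of $\psi$ of degree at least three are bounded there by $\frac14\operatorname{Im}\Gamma_\tau[x-x_\tau]$. Since $|x|^ne^{-c|x|^2/h}=O(h^{n/2})$, taking $n$ large makes $\mathcal P\mathcal W=O(h^N)$ in any prescribed Sobolev norm.

The function $\frac12(\mathcal W(\tau)+\mathcal W(-\tau))$ has zero initial velocity, and its initial value is $w_h(0)+O(h^\infty)$ in every Sobolev norm. By the energy estimate and Sobolev embedding, it differs from $w_h(\tau)$ by $O(h^N)$ uniformly in $x$. Now substitute $x=x_\tau+\sqrt h\,z$ and expand the exponential of the higher-order part of $i\psi/h$ in powers of $\sqrt h$. The Gaussian factor controls the Taylor remainder and the error from removing $\kappa$. Thus $\mathcal W(\tau)$ is, up to $O(h^N)$, a wave packet with matrix $\Gamma_\tau$ and amplitude $a_0(\tau,x_\tau)$.

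On the ray, $E=E(y,\eta)$ is constant, $\psi_\tau=-E$, and $H\nabla\psi=E\dot x_\tau$. Hence
$$\mathcal Ta=-2E\frac d{d\tau}a(\tau,x_\tau)+\big(\psi_{\tau\tau}-H:\nabla^2\psi-2b\cdot\xi_\tau\big)a.$$
Solving $\mathcal Ta_0=0$ gives (7), with
$$\alpha(\tau)=\exp\Big(\frac1{2E}\int_0^\tau\big(\psi_{\tau\tau}-H:\nabla^2\psi\big)(s,x_s)\,ds\Big).$$
Finally, introducing $V$ changes $a_1$ by a function that vanishes initially and solves $\mathcal Ta=-2iVa_0$ on the ray. This function equals $(i/E)\,a_0\int_0^\tau V(x_s)\,ds$ there, which proves the last statement. $\square$
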